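\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PB}{\mathbb{P}_{\mathrm{Bin}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{rem*}{Remark}

\title{Higher criticism: a short proof of the $p$-value approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the approximation of Li and Siegmund [\textit{Ann. Statist.} \textbf{43} (2015) 1323--1350] to the significance levels of the higher criticism and modified Berk--Jones statistics. Their approximation is a sum of binomial probabilities, weighted by a factor involving the slope of a convex boundary. A counting identity shows that the true weights involve an average of chord slopes in which long chords count exponentially little. The proof treats all ranks together, covers the original Berk--Jones statistic as well, and gives a relative error $O(1/n)$ for the usual range of ranks.
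\end{abstract}

\section{Introduction}

The higher criticism test of Donoho and Jin (2004) looks for a few false null hypotheses among a large number $n$ by asking whether too many of the $p$-values are small. We are concerned with its significance level, so $p_{(1)}\le\cdots\le p_{(n)}$ will be the order statistics of $n$ independent uniform variables on $[0,1]$. For $0<x\le1$ and $0<y<1$ put
\begin{align*}
g_1(x,y)&=\frac{(x-y)^2}{y}+\frac{(x-y)^2}{1-y}=\frac{(x-y)^2}{y(1-y)},\\
g_2(x,y)&=2\Bigl[x\log\frac xy-(x-y)\Bigr],\\
g_3(x,y)&=2\Bigl[x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\Bigr],
\end{align*}
with $0\log0=0$, and let
\begin{equation}\label{stat}
T_i=\max_{k_0\le k\le k_1}I\{p_{(k)}<k/n\}\,\bigl[n\,g_i(k/n,p_{(k)})\bigr]^{1/2}.
\end{equation}
Then $T_1$ is the positive part of the higher criticism statistic, $T_3$ is the one-sided statistic of Berk and Jones (1979), and $T_2$ is the modified Berk--Jones statistic of Li and Siegmund (2015). Usually $k_0=1$ and $k_1=n/2$.

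Li and Siegmund approximate $\Prob\{T_i\ge b\}$ by a single sum over $k$. Their main theorem says that for $i=1,2$ the approximation is asymptotically exact. The proof divides the ranks into two ranges. For the large ranks it appeals to a boundary crossing theorem of Loader (1992), and for the small ranks it makes a long analysis of the amount by which an order statistic overshoots the boundary.

We have three aims: (i) to prove the theorem using nothing beyond counting, Markov's inequality and Stirling's formula; (ii) to determine the values of $k_0$ for which it holds; (iii) to obtain from the same argument the case $i=3$ and a bound on the error.

Section~\ref{sec:approx} states the approximation, outlines the argument and relates it to earlier work. Section~\ref{sec:disc} discusses its scope. The complete proof is in the Appendix.

\section{Approximations}\label{sec:approx}

\subsection{The analytic approximation}

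Fix $\xi>0$ and $\beta\in(0,1)$, and let $b=\xi n^{1/2}$. As $y$ increases from $0$ to $x$, $g_i(x,y)$ decreases strictly from $\infty$ to $0$. Hence $g_i(x,y)=\xi^2$ has one root $y=C_i(x)$ in $(0,x)$. With $C=C_i$, the event $\{T_i\ge b\}$ is
\[
E=\bigcup_{k=k_0}^{k_1}\{p_{(k)}\le C(k/n)\}.
\]
Write $\PB(n,k,p)=\binom nk p^k(1-p)^{n-k}$. We prove in Theorem~\ref{main} that
\begin{equation}\label{LS}
\Prob(E)=(1+o(1))\sum_{k=k_0}^{k_1}\Bigl\{1-\frac{(n-k+1)C'(k/n)}{n[1-C(k/n)]}\Bigr\}\PB\bigl(n,k,C(k/n)\bigr)
\end{equation}
as $k_1-k_0\to\infty$, uniformly over $1\le k_0\le k_1\le\beta n$.

The theorem of Li and Siegmund is the case $i=1,2$ and $k_1=\lfloor\beta n\rfloor$; their proof also holds $\xi$ fixed. They state no condition on $k_0$, and they discuss both constant $k_0$ and $k_0$ proportional to $n$. Both cases are included here. When $\beta n-k_0$ stays bounded, (\ref{LS}) is false (Remark~\ref{sharp}), so our condition loses nothing.

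In outline, the argument is this. Suppose that the last crossing of the boundary is at the rank $k<k_1$. Because $C$ increases, \emph{exactly} $k$ of the $p$-values lie below $C(k/n)$. This accounts for the binomial probability in (\ref{LS}), without approximation. Given that count, the other $n-k$ values are uniform above $C(k/n)$. The probability that they produce another crossing is, again without approximation, a weighted average of the normalized slopes of the chords of the boundary that start at $k/n$. The weights decrease geometrically with the number of ranks spanned by the chord, so the average is close to the normalized slope of the tangent. This accounts for the factor in braces. The last few ranks before $k_1$ are exceptional, and Stirling's formula shows that they contribute little.

\begin{rem*}
The use of the last crossing is taken from Li and Siegmund. The two identities in Lemma~\ref{chord} are known in the theory of step-up multiple tests. The first is the distribution of the number of rejections [Finner and Roters (2002)], and it underlies Bolshev's recursion [Shorack and Wellner (1986), Section 9.3]. The second is the leave-one-out formula for the false discovery rate when all hypotheses are true [Roquain and Villers (2011), Theorem 3.1]. For a straight line through the origin it reduces to the identity of Daniels (1945) and Simes (1986). We prove both identities below. What we add is their use, together with a bound on the weights, to obtain (\ref{LS}).
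\end{rem*}

\subsection{Other approximations}

Loader (1992) derives large deviation approximations for locally Poisson processes, with second order corrections in the case of the empirical process. Zhang, Jin and Wu (2017, Theorem 3.6) give a variant of (\ref{LS}) with Poisson probabilities. Their proof largely follows that of Li and Siegmund, with gamma in place of beta distributions. Their Theorem 3.1 is an exact formula equivalent to our decomposition (\ref{decomp}), with coefficients that are computed by a recursion. It needs $O(n^2)$ operations, as does the algorithm of Moscovich, Nadler and Spiegelman (2016).

\section{Discussion}\label{sec:disc}

The simplification comes from conditioning on the \emph{number} of $p$-values below $C(k/n)$. Li and Siegmund condition on the \emph{value} of $p_{(k)}$. They must then truncate the overshoot, pass to exponential spacings, compare with a random walk from above and from below, and integrate against a beta density, all uniformly in $k$. None of these steps arises here. Neither does the division into small and large ranks, so Loader's theorem is not needed.

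Like the original theorem, ours concerns large deviations, with $b/n^{1/2}$ fixed. We make no claim for $b=o(n^{1/2})$. Nor do we treat the modified higher criticism statistic, for which Li and Siegmund record a different formula in a remark.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}

\begin{rem}\label{cond}
Only two properties of the boundary will be used.
\begin{itemize}
\item[(i)] $C$ is convex and nondecreasing on $(0,1]$, differentiable on $(0,1)$, and $0<C(x)<x$.
\item[(ii)] The binomial large deviation rate $H(x)=g_3(x,C(x))/2$ is nondecreasing on $(0,1)$.
\end{itemize}
\end{rem}

\begin{claim}\label{curves}
The curves $C_1,C_2,C_3$ satisfy \textup{(i)} and \textup{(ii)}.
\end{claim}

\begin{proof}
The functions $r^2/s$ and $r\log(r/s)$ are jointly convex in $(r,s)$, so each $g_i$ is jointly convex. On a chord of the graph of $C_i$ we therefore have $g_i\le\xi^2$. Thus the chord lies on or above the graph, and $C_i$ is convex.

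For $0<x<1$ put $u=x/C_i(x)>1$ and $v=(1-x)/[1-C_i(x)]<1$. Implicit differentiation gives, in the three cases,
\begin{equation}\label{slopes}
C_1'=\frac{2}{u+v},\qquad C_2'=\frac{\log u}{u-1},\qquad C_3'=\frac{\log(u/v)}{u-v}.
\end{equation}
These are positive, which completes (i). Next, $H'=\log(u/v)-(u-v)C_i'$. So (ii) says that $C_i'$ is at most the average of the convex, decreasing function $1/t$ over $[v,u]$. By (\ref{slopes}), $C_i'$ is respectively the value of $1/t$ at the midpoint of this interval, its average over $[1,u]$, and its average over $[v,u]$. Hence (ii) holds in each case.
\end{proof}

Given $0\le t_1\le\cdots\le t_m\le1$ and the order statistics $U_{(1)},\dots,U_{(m)}$ of a uniform sample of size $m$, define the \emph{last crossing} $L$ to be the largest $j$ with $U_{(j)}\le t_j$, or $0$ if there is none. Put $Q(t_1,\dots,t_m)=\Prob\{L=0\}$. By convention $Q=1$ for the empty sequence, and $t_0^0=1$.

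\begin{lem}\label{chord}
\textup{(a)} For $0\le j\le m$,
\[
\Prob\{L=j\}=\binom mj t_j^{\,j}\,Q(t_{j+1},\dots,t_m).
\]
\textup{(b)} Let $0<\theta<1$ and $\rho=\theta e^{1-\theta}<1$. Suppose that the slopes $s_j=mt_j/j$ are all at most $\theta$. Then there are weights $\nu_j$ such that
\[
1-Q(t_1,\dots,t_m)=\sum_{j=1}^m\nu_js_j,\qquad \sum_{j=1}^m\nu_j=1,\qquad 0\le\nu_j\le\rho^j/\theta .
\]
\end{lem}

\begin{proof}
(a) The case $j=0$ is the definition of $Q$. For $j\ge1$, since the boundary is nondecreasing, $L=j$ if and only if some $j$ of the observations lie in $[0,t_j]$ and the others, in increasing order, exceed $t_{j+1},\dots,t_m$. The $\binom mj$ choices of these $j$ observations give disjoint events.

(b) Let $L'$ be the last crossing of $t_2,\dots,t_m$ by a sample of size $m-1$, and put $\nu_j=\Prob\{L'=j-1\}$. These weights sum to $1$. Applying (a) to $L'$ and to $L$, we get
\[
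s_j\nu_j=\frac{mt_j}{j}\binom{m-1}{j-1}t_j^{\,j-1}Q(t_{j+1},\dots,t_m)=\Prob\{L=j\},
\]
and summation over $j\ge1$ gives the identity. If $L'=j-1$, the number $B$ of the $m-1$ observations that lie in $[0,t_j]$ is at least $j-1$. By Markov's inequality and $mt_j\le\theta j$,
\[
\nu_j\le\theta^{j-1}\,\mathbb{E}\,\theta^{-B}=\theta^{j-1}\bigl[1+t_j(\theta^{-1}-1)\bigr]^{m-1}\le\theta^{j-1}e^{(1-\theta)j}=\rho^j/\theta.\qedhere
\]
\end{proof}

From now on $C$ satisfies (i) and (ii), and $1\le k_0\le k_1\le\beta n$. Put
\[
\theta=C(1)\in(0,1),\qquad\rho=\theta e^{1-\theta},\qquad a(x)=\frac{(1-x)C'(x)}{1-C(x)},\qquad\pi_k=\PB\bigl(n,k,C(k/n)\bigr).
\]
Constants implied by $O(\cdot)$ depend only on $C$ and $\beta$. Since $C(0+)=0$, convexity gives $C(x)\le\theta x$. For $0<x<z\le1$ it also gives
\begin{equation}\label{convex}
0\le a(x)\le\frac{1-x}{1-C(x)}\cdot\frac{C(z)-C(x)}{z-x}\le\frac{\theta-C(x)}{1-C(x)}\le\theta .
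\end{equation}
The derivative $C'$ is continuous, monotone and bounded on $(0,\beta]$, hence uniformly continuous there. Thus
\[
\varepsilon_n=\sup\{C'(z)-C'(x):0<x\le z\le\beta,\ z-x\le1/n\}\longrightarrow0 .
\]

\begin{prop}\label{local}
We have $\Prob(E)=\sum_{k=k_0}^{k_1}q_k\pi_k$, where
\[
q_k=1-a(k/n)+O(\varepsilon_n+\rho^{k_1-k}).
\]
\end{prop}

\begin{proof}
Continue the boundary horizontally beyond $k_1$ by setting $c_k=C(\min(k,k_1)/n)$ for $1\le k\le n$. Let $L$ be the last crossing of $c_1,\dots,c_n$ by the $p$-values. A crossing beyond $k_1$ implies one at $k_1$, so
\begin{equation}\label{decomp}
\Prob(E)=\Prob\{L\ge k_0\}=\sum_{k=k_0}^{k_1-1}\Prob\{L=k\}+\Prob\{p_{(k_1)}\le c_{k_1}\}.
\end{equation}

Fix $k<k_1$, and put $x=k/n$, $m=n-k$ and $t_j=(c_{k+j}-c_k)/(1-c_k)$. A sample of size $m$ that stays above $c_{k+1},\dots,c_n$ must lie in $(c_k,1]$. Rescaling this interval gives $Q(c_{k+1},\dots,c_n)=(1-c_k)^mQ(t_1,\dots,t_m)$. By Lemma~\ref{chord}(a),
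\[
\Prob\{L=k\}=q_k\pi_k,\qquad\text{with } q_k=Q(t_1,\dots,t_m).
\]
The slopes of the rescaled boundary are
\[
s_j=\frac{mt_j}{j}=\frac{1-x}{1-C(x)}\cdot\frac{c_{k+j}-c_k}{j/n}.
\]
Since $c_k\le c_{k+j}\le C(x+j/n)$, they lie in $[0,\theta]$ by (\ref{convex}), as does $a(x)$. For $j\le k_1-k$ the mean value theorem gives $|s_j-a(x)|\le j\varepsilon_n$. Hence, by Lemma~\ref{chord}(b),
\[
|1-q_k-a(x)|\le\sum_{j=1}^m\nu_j|s_j-a(x)|\le\frac{\varepsilon_n}{\theta}\sum_{j\ge1}j\rho^j+\frac1\theta\sum_{j>k_1-k}\rho^j=O(\varepsilon_n+\rho^{k_1-k}).
\]

Now let $x=k_1/n$ and $c=C(x)$. The last term of (\ref{decomp}) is $\sum_{l\ge k_1}\PB(n,l,c)$. The ratio of successive terms of this sum is
\[
\frac{(n-l)c}{(l+1)(1-c)}\le\frac{(1-x)c}{x(1-c)}\le\frac cx\le\theta .
\]
So the sum equals $q_{k_1}\pi_{k_1}$ with $1\le q_{k_1}\le1/(1-\theta)$. This suffices, because for $k=k_1$ the asserted error is $O(1)$.
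\end{proof}

It remains to show that the errors $\rho^{k_1-k}$ are negligible on average. Let $N=k_1-k_0+1$ and $S=\sum_{k=k_0}^{k_1}\pi_k$.

\begin{prop}\label{edge}
We have $\sum_{k=k_0}^{k_1}\rho^{k_1-k}\pi_k=O(S/N)$.
\end{prop}

\begin{proof}
By Stirling's formula, $r!/[r^{1/2}(r/e)^r]$ lies between two positive constants for all $r\ge1$. Hence, for $1\le k\le\beta n$,
\begin{equation}\label{stirling}
\pi_k=\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}e^{-nH(k/n)}\asymp k^{-1/2}e^{-nH(k/n)},
\end{equation}
where $\asymp$ means that the ratio lies between positive constants depending only on $\beta$. By (ii) the right-hand side decreases in $k$. So there is a constant $A=A(\beta)$ with $\pi_k\le A\pi_l$ for $k_0\le l\le k\le k_1$. Averaging over $l$ and using $N\le(k-k_0+1)(k_1-k+1)$, we get
\[
\pi_k\le\frac{AS}{k-k_0+1}\le\frac{AS}{N}\,(k_1-k+1).
\]
The result follows because $\sum_{j\ge0}(j+1)\rho^j<\infty$.
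\end{proof}

\begin{thm}[The Li--Siegmund approximation]\label{main}
Fix $\xi>0$ and $\beta\in(0,1)$. Let $C$ be $C_1$, $C_2$, $C_3$, or any other curve satisfying \textup{(i)} and \textup{(ii)}. For all large $n$ and all $1\le k_0\le k_1\le\beta n$,
\[
\Prob\Biggl(\bigcup_{k=k_0}^{k_1}\{p_{(k)}\le C(k/n)\}\Biggr)=(1+R)\sum_{k=k_0}^{k_1}\Bigl\{1-\frac{(n-k+1)C'(k/n)}{n[1-C(k/n)]}\Bigr\}\PB\bigl(n,k,C(k/n)\bigr),
\]
where $R=O\bigl(\varepsilon_n+1/(k_1-k_0+1)\bigr)$. In particular, $R\to0$ as $k_1-k_0\to\infty$.
\end{thm}

\begin{proof}
The factor in braces is
\[
w_k=1-a(k/n)\Bigl(1+\frac1{n-k}\Bigr)=1-a(k/n)+O(1/n).
\]
Since $N\le n$, Propositions~\ref{local} and~\ref{edge} give $\Prob(E)-\sum w_k\pi_k=O(\varepsilon_n+1/N)\,S$. By (\ref{convex}), $w_k\ge(1-\theta)/2$ for large $n$, so $S=O(\sum w_k\pi_k)$.
\end{proof}

This completes the proof of (\ref{LS}). The two remarks that follow are supplements to it.

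\begin{rem}\label{sharp}
The condition $k_1-k_0\to\infty$ is necessary. Let $C=C_i$ and $k_1=\lfloor\beta n\rfloor$, and suppose that $N$ is bounded. For $k<k_1$ the slopes in the proof of Proposition~\ref{local} satisfy $s_j\le s_{k_1-k}$ when $j>k_1-k$. So all of them are at most $a(k/n)+N\varepsilon_n$, and $q_k\ge w_k-o(1)$. On the other hand, $q_{k_1}-w_{k_1}\ge a(k_1/n)\to a(\beta)>0$. By (\ref{stirling}) and the smoothness of $H$ near $\beta$, the ratio $\pi_{k_1}/S$ is bounded away from $0$. Therefore $\liminf R>0$.
\end{rem}

\begin{rem}
For $C_1,C_2,C_3$ the second derivative is bounded on $(0,\beta]$, so $\varepsilon_n=O(1/n)$. Hence $R=O(1/n)$ whenever $k_1-k_0$ is of order $n$. For
\[
C_1(x)=\bigl\{x+\xi^2/2-\xi[\xi^2/4+x(1-x)]^{1/2}\bigr\}/(1+\xi^2)
\]
the boundedness is evident. For the other two curves, differentiation of (\ref{slopes}) gives
\[
(u-1)C_2''=\frac{(1-uC_2')^2}{x},\qquad (u-v)C_3''=\frac{(1-uC_3')^2}{x}+\frac{(1-vC_3')^2}{1-x}.
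\]
As $x\to0$ we have $v\to1$, $x\log u\to\xi^2/2$ and $uC_i'\sim\log u$. Thus $C_i''=O(x^{-3}/u)\to0$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BJ} Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{47} 47--59.
\bibitem{Da} Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \textit{Proc. Roy. Soc. London Ser. A} \textbf{183} 405--435.
\bibitem{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{Ann. Statist.} \textbf{32} 962--994.
\bibitem{FR} Finner, H. and Roters, M. (2002). Multiple hypotheses testing and expected number of type I errors. \textit{Ann. Statist.} \textbf{30} 220--238.
\bibitem{LiS} Li, J. and Siegmund, D. (2015). Higher criticism: $p$-values and criticism. \textit{Ann. Statist.} \textbf{43} 1323--1350. arXiv:1411.1437.
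\bibitem{Lo} Loader, C. R. (1992). Boundary crossing probabilities for locally Poisson processes. \textit{Ann. Appl. Probab.} \textbf{2} 199--228.
\bibitem{MNS} Moscovich, A., Nadler, B. and Spiegelman, C. (2016). On the exact Berk--Jones statistics and their $p$-value calculation. \textit{Electron. J. Stat.} \textbf{10} 2329--2354.
\bibitem{RV} Roquain, E. and Villers, F. (2011). Exact calculations for false discovery proportion with application to least favorable configurations. \textit{Ann. Statist.} \textbf{39} 584--612. arXiv:1002.2845.
\bibitem{SW} Shorack, G. R. and Wellner, J. A. (1986). \textit{Empirical Processes with Applications to Statistics}. Wiley, New York.
\bibitem{Si} Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \textit{Biometrika} \textbf{73} 751--754.
\bibitem{ZJW} Zhang, H., Jin, J. and Wu, Z. (2017). Distributions and statistical power of optimal signal-detection methods in finite cases. arXiv:1702.07082.
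\end{thebibliography}

\end{document}
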